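\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\bN}{\mathbf N}
\newcommand{\bU}{\mathbf U}
\newcommand{\bG}{\mathbf G}
\newcommand{\bv}{\mathbf v}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
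\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Deep neural networks of arbitrary depth provably\\ suffer from the curse of dimensionality for\\ entropy solutions of scalar conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For many high-dimensional parabolic partial differential equations (PDEs), deep neural networks (DNNs) approximate the solution without the curse of dimensionality (COD) as soon as they approximate the initial value without the COD. We prove that this principle is false for scalar conservation laws, although these equations are globally well posed and contractive in $L^1$. We construct a smooth flux, whose derivatives up to any prescribed order are bounded uniformly in the dimension $d$, and smooth initial values, which admit DNN approximations of polynomial size, with the following property. Every DNN with ReLU, leaky ReLU, or softplus activation that approximates the entropy solution in $L^p([0,T]\times[0,1]^d)$ to a fixed accuracy has at least $c\exp(d^c)$ parameters. The bound is unconditional and places no restriction on depth or weights. We also locate the boundary of tractability. For the class of fluxes with polynomially growing Lipschitz constants and rank at most $r_d$, DNNs overcome the COD if and only if $\sup_d r_d<\infty$, and for $r_d=d$ they need $c2^{cd}$ parameters. Finally, for fluxes and initial values that are exactly small ReLU networks, every randomized algorithm needs exponentially many evaluations of the initial value, and DNN approximations with polynomially many bits do not exist unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
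\end{abstract}

\tableofcontents

\section{Introduction}

Nonlinear partial differential equations (PDEs) in many space variables pose one of the central difficulties of numerical analysis. The cost of grid-based methods is exponential in the dimension $d$, a phenomenon known as the curse of dimensionality (COD) (cf., e.g., Novak \& Wo\'zniakowski \cite{NW}). Deep learning methods replace the grid by a deep artificial neural network (ANN). Whatever the training procedure, they can be efficient only if the solution is close to an ANN of moderate size.

A large family of theorems guarantees this, and these theorems follow a common pattern: if the data of the PDE can be approximated to accuracy $\eps$ by ANNs whose size is polynomial in $d$ and $1/\eps$, then so can the solution. We refer to \cite{GHJW,JSW} for linear Kolmogorov PDEs, to \cite{HJKN,CHW,NN} for semilinear PDEs, and to \cite{MS} for residual architectures. Our starting point is the theorem of Ackermann et al.\ \cite[Theorem~1.1]{AJKP}. It establishes the pattern in $L^p([0,T]\times[0,1]^d)$ for $\partial_tu=\Delta u+f(u)$ with Lipschitz continuous $f$, and it covers the rectified linear unit (ReLU), leaky ReLU, and softplus activations. Very recently, Beretti et al.\ \cite{BDFJK} proved polynomial tractability for semilinear heat equations whose nonlinearity depends on the gradient and obeys dimension-free Euclidean bounds.

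Much less is known about the limits of this pattern. There are lower bounds for shallow ANNs \cite{GIJK}, for entire smoothness classes \cite{Yar}, and for particular Monte Carlo schemes \cite{HN}; see also Schaeffer \cite{Sch} for lower bounds in the context of semilinear PDEs. The basic nonlinear test case outside the parabolic class is the scalar conservation law $\partial_tu+\dv F(u)=0$. There are good reasons to expect a positive answer for it. Entropy solutions exist globally, obey the maximum principle, and form a contraction semigroup in $L^1$ \cite{Kru}. Moreover, the closest earlier results are positive: Laakmann \& Petersen \cite{LP} (linear transport equations) and De Ryck \& Mishra \cite{DRM} (conservation laws) obtain efficient ANN approximations in the presence of many parameters.

In this work we prove that, with respect to the space dimension, the answer is negative. We first state a self-contained version of this result in the format of \cite[Theorem~1.1]{AJKP}.

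\begin{theorem}\label{thm:intro}
Let $T,p\in(0,\infty)$, $k\in\N$, $\alpha\in\R\setminus\{-1,1\}$, and let $a\colon\R\to\R$ be either $x\mapsto\max\{x,\alpha x\}$ or $x\mapsto\ln(1+e^x)$. For every $d\in\N$ let $\bN_d$ be the set of all tuples $\Phi=((W_1,B_1),\dots,(W_L,B_L))$ with $L\ge2$, $W_j\in\R^{l_j\times l_{j-1}}$, $B_j\in\R^{l_j}$, $l_0=d$, and $l_L=1$. For such $\Phi$ let
\begin{equation}
\textstyle \cP(\Phi)=\sum_{j=1}^Ll_j(l_{j-1}+1)\qquad\text{and}\qquad(\cR(\Phi))(v_0)=W_Lv_{L-1}+B_L,
\end{equation}
where $v_j=a(W_jv_{j-1}+B_j)$, componentwise, for $1\le j<L$. Then there exist $c,\kappa\in(0,\infty)$, functions $F_i\in C^\infty(\R,\R)$, $i\in\N$, and functions $g_d\in C^\infty(\R^d,[-4,4])$, $d\in\N$, such that
\begin{enumerate}
\item for all $j\in\{1,\dots,k\}$ it holds that $\sum_{i=1}^\infty\sup_{v\in\R}|F_i^{(j)}(v)|^2\le1$,
\item for all $d\in\N$, $\eps\in(0,1]$ there exists $\bG\in\bN_d$ such that for all $x\in\R^d$ it holds that
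\begin{equation}
\cP(\bG)\le\kappa d^\kappa\eps^{-\kappa},\qquad|g_d(x)-(\cR(\bG))(x)|\le\eps,\qquad|\nabla g_d(x)|\le\kappa d^\kappa,
\end{equation}
\item for all $d\in\N$ the entropy solution $u_d\colon[0,T]\times\R^d\to[-4,4]$ of
\begin{equation}\label{eq:intro}
\textstyle\frac{\partial}{\partial t}u_d+\sum_{i=1}^d\frac{\partial}{\partial x_i}F_i(u_d)=0,\qquad u_d(0,\cdot)=g_d,
\end{equation}
has the property that every $\bU\in\bN_{d+1}$ with
\begin{equation}
\textstyle\int_{[0,T]\times[0,1]^d}|u_d(y)-(\cR(\bU))(y)|^p\dd y\le\frac T{64}
\qquad\text{satisfies}\qquad\cP(\bU)\ge c\exp(d^c).
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is proved in Subsection~\ref{sub:fixed}. Let us explain its ingredients.

The function $a$ is the activation; it is the ReLU for $\alpha=0$ and a leaky ReLU for $\alpha\in(0,1)$. The set $\bN_d$ contains ANNs of all depths and widths with arbitrary real weights. The number $\cP(\Phi)$ counts the parameters of $\Phi$, and $\cR(\Phi)$ is the function that $\Phi$ computes.

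The functions $F_i$ are the components of the flux. They do not depend on $d$, and by item~(i) the flux $(F_1,\dots,F_d)$ is $1$-Lipschitz in the Euclidean norm. Item~(ii), together with $|u_d|\le4$, implies the growth and approximation hypothesis of \cite[Theorem~1.1]{AJKP}. Item~(iii) says that the conclusion of that theorem nevertheless fails for \eqref{eq:intro}, already at one fixed accuracy.

Two further theorems complete the picture. Call the dimension of the span of $F(\R)-F(0)$ the \emph{rank} of the flux $F$. In Theorem~\ref{thm:main} we allow the Lipschitz constant of $F$ to grow polynomially in $d$. We prove that ANNs overcome the COD for every fixed rank, and that fluxes of rank $r\ge2$ can force $c\min\{d^r,2^d\}^c$ parameters. Hence the class of fluxes of rank at most $r_d$ is free of the COD if and only if $r_d$ is bounded (Corollary~\ref{cor:iff}). In Theorem~\ref{thm:exact} we consider the explicit equation $\partial_tu+\sum_j\partial_{x_j}\max\{u-j,0\}=0$, suitably rescaled in time, with initial values that are exactly small ReLU networks. We prove that every randomized algorithm needs $2^d/3$ evaluations of the initial value, and that ANN approximations with polynomially many bits would imply $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

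The main step in the proof of Theorem~\ref{thm:intro} is the construction of a solution with a single smooth shock which acts as an amplifier (Proposition~\ref{prop:amp}). A small displacement of a shock carries a conserved mass, and this mass travels along the shock with the Rankine--Hugoniot velocity. We send $n$ pairs of smooth waves into the shock, and the $j$-th pair compresses the mass by a factor $\Lambda$ in the $j$-th tangential direction. The displacement then grows by the factor $\Lambda^n$, although no length is distorted by more than $\Lambda$. In this way an exponentially small component of the initial value, which is harmless for item~(ii), can prescribe an arbitrary sign pattern for the solution on the unit cube. A counting argument based on the Vapnik--Chervonenkis (VC) dimension, in the spirit of Yarotsky \cite{Yar}, concludes the proof.

We point out what is not proved here. The initial values in Theorem~\ref{thm:intro} are selected by counting; for explicit initial values our lower bound on ANNs is conditional. The results do not cover equations with a fixed positive viscosity, nor periodic problems in which the error is averaged over a full period. We have not optimized the exponents.

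The article is organized as follows. Section~\ref{sec:pde} collects facts on entropy solutions and Section~\ref{sec:ann} collects facts on ANNs. Section~\ref{sec:constr} contains the constructions of special entropy solutions, and Section~\ref{sec:main} derives the main results from them.

Throughout, $T$, $p$, $a$, $\bN_d$, $\cP$, and $\cR$ are as in Theorem~\ref{thm:intro}, $|\cdot|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. Unless stated otherwise, $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$; both may change from line to line. Identities for entropy solutions hold almost everywhere.

\section{Properties of entropy solutions of scalar conservation laws}\label{sec:pde}

The material in this section is classical. We use Proposition~\ref{prop:facts} to verify that the functions built in Section~\ref{sec:constr} are entropy solutions, and we use Lemma~\ref{lem:LF} for the upper bound in Theorem~\ref{thm:main}.

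\subsection{Existence, uniqueness, and shock conditions}

\begin{definition}[Entropy solutions]
Let $F\colon\R\to\R^d$ be Lipschitz continuous, let $g\in L^\infty(\R^d)$, and let $q(v,v')=\sgn(v-v')(F(v)-F(v'))$. A bounded function $u\in C([0,\infty),L^1_{\rm loc}(\R^d))$ is an entropy solution with flux $F$ and initial value $g$ if $u(0)=g$ and if, for all $v\in\R$,
\begin{equation}\label{eq:entropy}
\partial_t|u-v|+\dv_xq(u,v)\le0
\end{equation}
holds in the sense of distributions on $(0,\infty)\times\R^d$.
\end{definition}

\begin{proposition}\label{prop:facts}
Let $F\colon\R\to\R^d$ be $K$-Lipschitz.
\begin{enumerate}
\item Every $g\in L^\infty(\R^d)$ has a unique entropy solution $u$, and $\|u\|_\infty\le\|g\|_\infty$. For two entropy solutions and all balls $B_R(x)$ it holds that
\[
\|u(t)-\tilde u(t)\|_{L^1(B_R(x))}\le\|u(0)-\tilde u(0)\|_{L^1(B_{R+Kt}(x))}.
\]
If $g$ has finite total variation, then $\TV(u(t))\le\TV(g)$ and $\|u(t)-u(s)\|_{L^1}\le K|t-s|\TV(g)$.
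\item Entropy solutions are preserved by positive rescalings of $t$ and by invertible affine changes of $x$, with the flux transformed accordingly. Variables on which $u$ does not depend may be added with arbitrary flux components. If $g$ is continuous, then variables whose flux components vanish act as parameters.
\item Write $x=(z,y)\in\R\times\R^{d-1}$ and $F=(F_0,G)$. Let $F$ and $h=h(t,y)$ be smooth, and let $u^+>u^-$ be smooth classical solutions. Assume that at every point of $\{z=h\}$ the function $\Gamma(v)=F_0(v)-\nabla_yh\cdot G(v)-v\,\partial_th$ satisfies
\begin{equation}\label{eq:oleinik}
\Gamma(u^-)=\Gamma(u^+)\ge\Gamma(v)\qquad\text{for all }v\in[u^-,u^+].
\end{equation}
Then the function which equals $u^+$ on $\{z<h\}$ and $u^-$ on $\{z>h\}$ satisfies \eqref{eq:entropy}.
\item If $d=1$ and $g$ has finite total variation, then $u=\partial_xU$, where $U$ is the viscosity solution of $\partial_tU+F(\partial_xU)=0$ whose initial value is a primitive of $g$.
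\end{enumerate}
\end{proposition}

Item~(i) is Kruzhkov's theorem; see \cite{Kru}, \cite[Chapter~6]{Daf}, and \cite[Chapter~4]{HR}. Item~(ii) follows from the definition and item~(i). Item~(iii) expresses the Rankine--Hugoniot and Oleinik conditions: the left side of \eqref{eq:entropy} equals $2(\Gamma(v)-\Gamma(u^+))\delta_0(z-h)$ where $u^-\le v\le u^+$, and it vanishes elsewhere. For item~(iv) see \cite{KR}.

\subsection{Error estimates for the Lax--Friedrichs scheme}

The next estimate is due to Kuznetsov \cite{Kuz}. We include the proof because we need the dependence on $K$.

\begin{lemma}\label{lem:LF}
Let $r,N\in\N$, let $F=(f_1,\dots,f_r)\colon\R\to\R^r$ be $K$-Lipschitz, let $\tau=T/N$, $\Delta=rK\tau$, and let
\begin{equation}\label{eq:LF}
\textstyle(\cL w)(x)=\frac1{2r}\sum_{j=1}^r\sum_\pm\bigl(w\mp K^{-1}f_j(w)\bigr)(x\pm\Delta e_j).
\end{equation}
Then $\cL$ preserves constants and order and is a contraction in $L^1(\R^r)$. Moreover, if $g$ is Lipschitz continuous with compact support and $u$ is its entropy solution, then for all integers $0\le n<N$ and all $t\in[n\tau,(n+1)\tau]$ it holds that
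\begin{equation}
\|\cL^ng-u(t)\|_{L^1(\R^r)}\le C_rKT\TV(g)N^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The maps $v\mapsto v\mp f_j(v)/K$ are nondecreasing. This shows that $\cL$ preserves order and that
\begin{equation}\label{eq:discrete}
\textstyle|\cL w-\cL\tilde w|(x)\le\frac1{2r}\sum_{j}\sum_\pm\bigl(|w-\tilde w|\mp K^{-1}q_j(w,\tilde w)\bigr)(x\pm\Delta e_j).
\end{equation}
Integration gives the contraction property. Since $\cL$ commutes with translations, the functions $w_n=\cL^ng$ satisfy $\TV(w_n)\le\TV(g)$.

Let $\omega$ be a standard mollifier of radius $\sigma$, let $t_n=n\tau$, and put
\begin{align*}
\cE_n(t)&=\textstyle\iint\omega(x-y)\,|w_n(x)-u(t,y)|\dd x\dd y,\\
I_n(t)&=\textstyle\iint\nabla\omega(x-y)\cdot q(w_n(x),u(t,y))\dd x\dd y.
\end{align*}
Apply \eqref{eq:discrete} with the constant $\tilde w=u(t_{n+1},y)$, move the shifts onto $\omega$, and expand $\omega$ to first order. One integration by parts in $x$ in the Taylor remainder gives
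\[
\cE_{n+1}(t_{n+1})-\cE_n(t_{n+1})\le\tau I_n(t_{n+1})+C_r\Delta^2\TV(g)/\sigma.
\]
Next, \eqref{eq:entropy} with $v=w_n(x)$ gives $\cE_n(t_{n+1})-\cE_n(t_n)\le-\int_{t_n}^{t_{n+1}}I_n(t)\dd t$. On this time interval we have $|I_n(t)-I_n(t_{n+1})|\le C_rK^2\tau\TV(g)/\sigma$ by Proposition~\ref{prop:facts}(i). Summing over the time steps, and noting that $\cE_n(t)$ differs from $\|w_n-u(t)\|_{L^1}$ by at most $\sigma\TV(g)$, we obtain
\[
\|w_n-u(t_n)\|_{L^1}\le C_r\TV(g)(\sigma+N\Delta^2/\sigma).
\]
The choice $\sigma=\Delta\sqrt N$ and the time continuity in Proposition~\ref{prop:facts}(i) give the claim.
\end{proof}

\section{Artificial neural network (ANN) calculus}\label{sec:ann}

In this section we provide one tool for building ANNs (Lemma~\ref{lem:circuit}) and one tool for bounding their size from below (Lemma~\ref{lem:count}). Both rest on well-known ideas.

\subsection{ANN approximations for circuits}

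\begin{definition}[Circuits]
A circuit of size $S$ on $\R^d$ is a sequence of $S$ gates. Each gate applies $a$ or $x\mapsto x^+$ to an affine function of the input and of the preceding gates. The output is an affine function of the input and of all gates. If every gate applies $x\mapsto x^+$, we speak of a ReLU circuit.
\end{definition}

Sizes add under sums and compositions, a maximum or minimum of two numbers costs one gate, and every ANN $\Phi$ is a circuit of size at most $\cP(\Phi)$.

\begin{lemma}\label{lem:circuit}
Let $\eps>0$.
\begin{enumerate}
\item If $f\colon\R^d\to\R$ is the output of a circuit of size $S\ge1$, then there exists $\Phi\in\bN_d$ with $\cP(\Phi)\le C(d+S)^3$ and $\sup_{\R^d}|f-\cR(\Phi)|\le\eps$.
\item Let $j\in\{1,2\}$, let $\pi$ be the projection of $\R^j$ onto $[-R,R]^j$, and let $f\colon[-R,R]^j\to\R$ be $K$-Lipschitz. Then a circuit of size $C(1+KR/\eps)^2$ approximates $f\circ\pi$ uniformly to accuracy $\eps$.
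\end{enumerate}
\end{lemma}

\begin{proof}
For each of our activations, $a(x)-a(-x)$ is a nonzero multiple of $x$. If $a(x)=\max\{x,\alpha x\}$, then $a(x)+a(-x)=|1-\alpha||x|$, so two neurons also represent $x^+$. For the softplus activation we have $|a(Mx)/M-x^+|\le1/M$ for all $M>0$. We compute one gate per layer and carry all earlier values along. All gates are Lipschitz continuous, so a sufficiently large $M$ gives item~(i).

For item~(ii) use $x\mapsto\max_\nu(f(\nu)-K\|\pi(x)-\nu\|_1)$, where $\nu$ runs over a grid in $[-R,R]^j$ of mesh size at most $\eps/(2K)$.
\end{proof}

\subsection{Lower bounds for ANN approximations of sign patterns}

For $m\in\N$ and $\iota\in\{0,1\}^m$ we define the cell
\begin{equation}
\mathcal C_\iota=\bigl(\tfrac12+\tfrac1{4m}\bigr)\iota+\bigl[0,\tfrac12-\tfrac1{4m}\bigr]^m\subseteq[0,1]^m.
\end{equation}
The cells are disjoint, and their total measure is $(1-\frac1{2m})^m\ge\frac12$.

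\begin{lemma}\label{lem:count}
There exists $c>0$, depending only on $a$, with the following property. Let $m<d$, and let $E\subseteq[0,T]\times[0,1]^{d-m}$ have measure at least $T/4$. For every $b\colon\{0,1\}^m\to\{-1,1\}$ let $u_b$ be a measurable function on $[0,T]\times[0,1]^d$ which equals $2b(\iota)$ on $E\times\mathcal C_\iota$ for every $\iota$. Then there exists $b$ such that every $\bU\in\bN_{d+1}$ with $\int_{[0,T]\times[0,1]^d}|u_b-\cR(\bU)|^p\le T/64$ satisfies $\cP(\bU)\ge c2^{cm}$.
\end{lemma}

\begin{proof}
We use the following known bound. There exists $C$, depending only on $a$, such that for every fixed list of layer widths with at most $P$ parameters, the sets $\{\cR(\bU)>0\}$ obtained from all real weights form a class of VC dimension at most $CP^C$. For piecewise linear $a$ see Bartlett et al.\ \cite{BHLM}. The softplus function is Pfaffian, since $a''=a'(1-a')$, and is covered by Karpinski \& Macintyre \cite{KM}. There are at most $2^P$ such lists of widths. By the Sauer--Shelah lemma, ANNs with at most $P$ parameters therefore produce at most $2^P(D+1)^{CP^C}$ sign patterns on any $D$ points.

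Let $D=2^m$, and suppose that every $b$ has an approximation $\bU_b$ of the stated accuracy with at most $P$ parameters. The set $E\times\bigcup_\iota\mathcal C_\iota$ has measure at least $T/8$. Hence $\cR(\bU_b)$ has the wrong sign on at most one eighth of it.

Draw $X$ uniformly from $E\times\mathcal C_0$ and consider its $D$ translates in the sets $E\times\mathcal C_\iota$. By Markov's inequality, with probability at least $\frac12$ the sign of $\cR(\bU_b)$ is wrong on at most $D/4$ of these points. Thus some value of $X$ has this property for at least half of all $b$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ patterns. It follows that
\[
\tfrac12e^{D/8}\le2^P(D+1)^{CP^C},
\]
which implies $P\ge c2^{cm}$.
\end{proof}

\section{Entropy solutions with prescribed values on a cube}\label{sec:constr}

This section contains the core of the article. In Proposition~\ref{prop:amp} we construct the amplifier, and in Corollary~\ref{cor:pattern} we use it to realize arbitrary sign patterns. These two results give the lower bounds in Theorems~\ref{thm:intro} and~\ref{thm:main}. Proposition~\ref{prop:qbf} is a separate construction, which we use for Theorem~\ref{thm:exact}.

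\subsection{Exponential amplification by a single shock}

\begin{proposition}\label{prop:amp}
Let $n\in\N$ and $\Lambda\ge\max\{2,n\}$. Then there exist $\eta\in[\Lambda^{-C},\frac14]$, an axis-parallel cube $Q\subseteq\R^{1+n}$ of side length $\eta/2$, and smooth functions $F\colon\R\to\R^{1+n}$, $g_0\colon\R\to[-2,2]$, $g_1\colon\R^{1+n}\to[-2,2]$ such that
\begin{enumerate}
\item for every $k\in\N$ the derivatives of orders $1,\dots,k$ of $F$, $g_0$, and $g_1$ are bounded by $\Lambda^{C_k}$,
\item for every $\eps\in(0,1]$ circuits of size $(\Lambda/\eps)^C$ approximate $g_0$ and $g_1$ uniformly to accuracy $\eps$, and
\item for both $\sigma\in\{-1,1\}$ the entropy solution with flux $F$ and initial value
\begin{equation}
\R\times\R^n\ni(z,y)\mapsto g_0(z-\sigma\eta\Lambda^{-n})+g_1(z,y)
\end{equation}
equals $2\sigma$ on $[2n+5,\infty)\times Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
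We fix the following smooth functions on $\R$, independently of $n$ and $\Lambda$:
\begin{itemize}
\item an even convex function $F_0$ with $F_0(v)=|v|$ for $|v|\ge1$;
\item a function $\chi$ with values in $[0,1]$ and support in $[-\frac14,\frac14]$ which equals $1$ on $[-\frac18,\frac18]$;
\item a function $\gamma\ge0$ with compact support in $(0,1)$ and $\int\gamma=1$;
\item an odd function $\psi_0$ with $0\le\psi_0'\le1$ which is the identity on $[-1,1]$ and constant on $[2,\infty)$;
\item an odd nonincreasing function $g_0$ with $g_0=-2$ on $[\frac14,\infty)$.
\end{itemize}
Let $t_*=2n+5$ and $\delta=\sigma\eta\Lambda^{-n}$. We write $O(\eta)$ for a quantity whose norm is at most $\Lambda^C\eta$, where $C$ does not depend on the choice of $\eta$. We take $\eta=\Lambda^{-C'}$, with an absolute constant $C'$ so large that the finitely many smallness conditions below are met.

\emph{Step 1: The flux.} For $j\in\{1,\dots,n\}$ let $v_j=2+j/n$ and $I_j=[v_j-\frac1{8n},v_j+\frac1{8n}]$. Let $F_j$ be the odd function with
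\[
F_j(v)=(v-v_j)\,\chi(n(v-v_j))\qquad\text{for }v\ge0.
\]
Put $G=(F_1,\dots,F_n)$ and $F=(F_0,G)$. Then
\begin{equation}\label{eq:G}
G(\pm2)=0\qquad\text{and}\qquad G(v)=(v-v_j)e_j\quad\text{for }v\in I_j.
\end{equation}

\emph{Step 2: Two classical solutions.} Let $J_j=[2j+2,2j+3]$. Choose a smooth function $\bar W\colon\R\to[2,3]$, with $k$-th derivative bounded by $C_k$, which equals $v_j$ on $J_j$ for every $j$ and equals $2$ outside $(3,2n+4)$. Define
\begin{gather*}
\gamma_j(s)=\gamma(s-2j-2)\ln\Lambda,\qquad\ell=(100\,n\,\|\gamma\|_\infty\ln\Lambda)^{-1},\qquad\psi(\xi)=\ell\,\psi_0(\xi/\ell),\\
y^*(s)=\int_0^s\frac{G(\bar W(s'))}{\bar W(s')}\dd s',\qquad
W(s,y)=\frac{\bar W(s)}{1+\sum_{j=1}^n\gamma_j(s)\,\psi(y_j-y_j^*(s))}.
\end{gather*}
The function $\gamma_j$ is supported in $J_j$ and has integral $\ln\Lambda$, the curve $y^*$ is constant on $J_j$, and $|\gamma_j\psi|\le\frac1{50n}$. For $s\in J_j$ the value $W(s,y)$ therefore lies in $I_j$ and depends only on $(s,y_j)$. For all other $s$ it equals $\bar W(s)$. In particular, $2\le W\le4$, and \eqref{eq:G} gives
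\begin{equation}\label{eq:divG}
\textstyle\dv_yG(W)=\sum_j\partial_{y_j}W.
\end{equation}
With $\mathbf 1=(1,\dots,1)\in\R^n$ we put
\begin{equation}
u^+(t,z,y)=W(t-z,y-z\mathbf 1)\qquad\text{and}\qquad u^-(t,z,y)=-u^+(t,-z,y).
\end{equation}
Since $F_0(u^+)=u^+$, identity \eqref{eq:divG} shows that $u^+$ is a classical solution. Since $F_0$ is even and $G$ is odd, so is $u^-$.

We set $g_1=u^+(0,\cdot)+u^-(0,\cdot)$. Item~(i) holds because $n\le\Lambda$ and $1/\ell\le\Lambda^C$. Moreover, $W(s,y)$ is the sum of $\bar W(s)$ and of $n$ functions of $(s,y_j)$. Each of these $n+1$ functions, and also $g_0$, has the form required in Lemma~\ref{lem:circuit}(ii) with $K,R\le\Lambda^C$. This proves item~(ii).

\emph{Step 3: The Rankine--Hugoniot velocity.} Define $(Z,V)\colon\R^{2+n}\to\R\times\R^n$ by
\begin{equation}
Z=\frac{F_0(u^+)-F_0(u^-)}{u^+-u^-}=\frac{u^++u^-}{u^+-u^-}\qquad\text{and}\qquad V=\frac{G(u^+)-G(u^-)}{u^+-u^-}.
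\end{equation}
The function $Z$ is odd in $z$, so $Z=zA$ with $A(t,z,y)=\int_0^1\partial_zZ(t,\theta z,y)\dd\theta$. Since $u^+-u^-\ge4$, the functions $A$ and $V$ and their derivatives up to order two are bounded by $\Lambda^C$. Moreover,
\begin{equation}\label{eq:rest}
u^\pm=\pm2\quad\text{and}\quad(Z,V)=0\qquad\text{if }|z|\le1\text{ and }t\notin(2,t_*).
\end{equation}
At $z=0$ we have $V=G(W)/W$, with $W$ evaluated at $(t,y)$. For $t\in J_j$ this equals $(1-v_j/W)e_j$. Hence for all $t$ and $j$ it holds that
\begin{equation}\label{eq:V0}
V_j(t,0,y)=\dot y_j^*(t)-\gamma_j(t)\,\psi(y_j-y^*_j(t)).
\end{equation}
Also at $z=0$, identity \eqref{eq:divG} gives
\[
\textstyle A=-\bigl(\partial_tW+\sum_j\partial_{y_j}W\bigr)/W=-\bigl(\partial_tW+\dv_y(WV)\bigr)/W.
\]
Combining this with \eqref{eq:V0} yields
\begin{equation}\label{eq:A0}
\textstyle A(t,0,y)+\bigl(\partial_t+V(t,0,y)\cdot\nabla_y\bigr)\ln W(t,y)=\sum_j\gamma_j(t)\,\psi'(y_j-y^*_j(t)).
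\end{equation}

\emph{Step 4: Amplification.} Let $(z(t),y(t))$, $t\in[0,t_*]$, be a trajectory of the vector field $(Z,V)$ with $z(0)=\delta$, and let $\xi=y-y^*$. The function $z$ never vanishes. As long as $|z|\le3\eta$, identities \eqref{eq:V0} and \eqref{eq:A0} give
\[
\textstyle\dot\xi_j=-\gamma_j\psi(\xi_j)+O(\eta)\qquad\text{and}\qquad\frac{\mathrm d}{\mathrm dt}\ln\bigl(|z|\,W(t,y)\bigr)=\sum_j\gamma_j\psi'(\xi_j)+O(\eta).
\]
Since $W(0,\cdot)=2$, it follows that
\begin{equation}\label{eq:z}
z(t)=\frac{2\delta}{W(t,y(t))}\exp\Bigl(\sum_{j=1}^n\int_0^t\gamma_j\psi'(\xi_j)\dd s+O(\eta)\Bigr).
\end{equation}
The sum in \eqref{eq:z} is at most $n\ln\Lambda$, and $W\ge2$. Hence $|z(t)|\le2\eta$. By continuity, this bound and \eqref{eq:z} hold on all of $[0,t_*]$.

Suppose now that $|\xi_j(t_*)|\le\eta/4$ for all $j$. We have $|\psi(\xi_j)|\le|\xi_j|$ and $\int\gamma_j=\ln\Lambda$. Gronwall's inequality, applied backward in time, therefore gives $|\xi_j(t)|\le\Lambda\cdot O(\eta)\le\ell$ for all $t\in[0,t_*]$. Thus $\psi'(\xi_j)=1$ throughout. Since $W(t_*,\cdot)=2$, identity \eqref{eq:z} shows for such trajectories that
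\begin{equation}\label{eq:gain}
\sigma z(t_*)=\eta\,e^{O(\eta)}\ge\eta/2.
\end{equation}

\emph{Step 5: The transported surface is a graph with small slope.} Let $\Sigma_t$ be the image of the hyperplane $\{z=\delta\}$ under the flow of $(Z,V)$, and fix a trajectory as in Step~4. As long as the tangent space of $\Sigma_t$ along this trajectory does not contain the $z$-direction, it is the graph of a linear form $\fp(t)\in\R^n$. The variational equation of the flow gives $\fp(0)=0$ and
\[
\dot\fp=\nabla_yZ+(\partial_zZ)\fp-(D_yV)^{\top}\fp-(\fp\cdot\partial_zV)\fp.
\]
Since $Z=zA$ and $\dot z=zA$, the quotient $\fq=\fp/z$ satisfies
\begin{align*}
\dot\fq&=\nabla_yA-(D_yV)^\top\fq+z\,(\partial_zA-\fq\cdot\partial_zV)\,\fq\\
&=\operatorname{diag}\bigl(\gamma_j\psi'(\xi_j)\bigr)\fq+\nabla_yA+O(\eta)(|\fq|+|\fq|^2).
\end{align*}
The propagator of the diagonal part has norm at most $\Lambda$ on every time interval, because each coordinate is expanded only during its own interval $J_j$. Let $M\in[1,\Lambda^C]$ be a bound for $|\nabla_yA|$. As long as $|\fq|\le3\Lambda Mt_*$, the last term has norm at most $1$, and Duhamel's formula gives $|\fq|\le2\Lambda Mt_*$. Hence this bound persists on $[0,t_*]$, and $\fp=z\fq=O(\eta)$. In particular, the tangent space never contains the $z$-direction.

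Consequently, the map $y(0)\mapsto y(t)$ is a local diffeomorphism of $\R^n$. It is proper, since $V$ is bounded, and therefore it is a diffeomorphism. Thus $\Sigma_t$ is the graph of a smooth function $h(t,\cdot)$ with
\begin{equation}\label{eq:h}
\partial_th+V(t,h,y)\cdot\nabla_yh=Z(t,h,y),\qquad|h|\le2\eta,\qquad|\nabla_yh|+|\partial_th|=O(\eta).
\end{equation}
By \eqref{eq:rest} we have $h=\delta$ for $t\le2$, and \eqref{eq:h} remains valid for $t\ge t_*$ if we set $h(t,\cdot)=h(t_*,\cdot)$ there.

\emph{Step 6: Admissibility.} Let $\hat u$ be equal to $u^+$ on $\{z<h\}$ and to $u^-$ on $\{z>h\}$. The differential equation in \eqref{eq:h} is exactly the equality in \eqref{eq:oleinik}. For $v\in[0,u^+]$ we have $F_0(v)\le\max\{v,1\}$. Since $u^+\ge2$, this gives $F_0(u^+)-F_0(v)\ge(u^+-v)/2$. Hence \eqref{eq:h} implies
\[
\Gamma(u^+)-\Gamma(v)\ge\bigl(\tfrac12-O(\eta)\bigr)(u^+-v)\ge0.
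\]
In the same way, $\Gamma(u^-)\ge\Gamma(v)$ for $v\in[u^-,0]$. By Proposition~\ref{prop:facts}(iii), $\hat u$ is an entropy solution.

\emph{Step 7: Formation of the shock from smooth data.} Let $\bar u(t,z)$ be the one-dimensional entropy solution with flux $F_0$ and initial value $g_0$. The function $g_0$ has a concave primitive $U_0$ with
\[
\min\{-2|z|,-\tfrac12\}\le U_0(z)\le-2|z|.
\]
Since $F_0$ is convex, the viscosity solutions of $\partial_tU+F_0(\partial_zU)=0$ that start from these two bounds are $\min\{-2|z|-2t,-\frac12-tF_0(0)\}$ and $-2|z|-2t$. They coincide for $t\ge\frac12$, because $F_0(0)\le1$. The comparison principle and Proposition~\ref{prop:facts}(iv) show that $\bar u(t,z)=-2\sgn z$ for $t\ge\frac12$.

For $t\in[0,1]$ put
\[
u(t,z,y)=\bar u(t,z-\delta)+u^+(t,z,y)+u^-(t,z,y).
\]
On this time interval we have $u^+=2$ for $z\ge-2$ and $u^-=-2$ for $z\le2$. By finite speed of propagation we also have $\bar u(t,z-\delta)=-2\sgn z$ for $|z|>\frac32$. Thus $u$ coincides with $u^+$ on $\{z<-\frac32\}$, with $\bar u(t,z-\delta)$ on $\{|z|<2\}$, and with $u^-$ on $\{z>\frac32\}$. Since \eqref{eq:entropy} is a local condition, $u$ is the entropy solution in item~(iii). It equals $\hat u$ for $t\in[\frac12,1]$, and hence for all later times by uniqueness.

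Finally, let $Q$ be the cube of side length $\eta/2$ centered at $(0,y^*(t_*))$. By \eqref{eq:gain} we have $\sigma(h-z)>0$ on $[t_*,\infty)\times Q$. Together with \eqref{eq:rest} this proves item~(iii).
\end{proof}

\subsection{Entropy solutions with arbitrary sign patterns}

\begin{corollary}\label{cor:pattern}
Let $n,m\in\N$ and $\Lambda\ge\max\{2,n,m\}$ satisfy $2^m\le\Lambda^n$. Then there exist a smooth $F\colon\R\to\R^{1+n}$ and smooth functions $g_b\colon\R^{1+n}\times\R^m\to[-4,4]$, indexed by the maps $b\colon\{0,1\}^m\to\{-1,1\}$, such that
\begin{enumerate}
\item for every $k\in\N$ the derivatives of orders $1,\dots,k$ of $F$ and $g_b$ are bounded by $\Lambda^{C_k}$,
\item for every $\eps\in(0,1]$ a circuit of size $(\Lambda/\eps)^C$ approximates $g_b$ uniformly to accuracy $\eps$, and
\item the entropy solution $u_b$ with flux $(F,0)$ and initial value $g_b$ equals $2b(\iota)$ on the set $[1,\infty)\times[0,1]^{1+n}\times\mathcal C_\iota$ for every $\iota\in\{0,1\}^m$.
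\end{enumerate}
\end{corollary}

\begin{proof}
We use the objects of Proposition~\ref{prop:amp} and the cutoff $\chi$ from its proof. Let $s\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12-\frac1{4m}]$, equal to $1$ on $[\frac12+\frac1{4m},\infty)$, and such that $|s^{(k)}|\le C_km^k$. Put
\[
\textstyle H_b(w)=\sum_{\iota\in\{0,1\}^m}b(\iota)\,\chi\bigl(\sum_{i=1}^m|s(w_i)-\iota_i|\bigr).
\]
Here $|s(w_i)-\iota_i|$ is either $s(w_i)$ or $1-s(w_i)$, and the summands have disjoint supports. Hence $H_b$ is smooth, $|H_b|\le1$, its partial derivatives of order $k$ are bounded by $C_km^k$, and $H_b=b(\iota)$ on $\mathcal C_\iota$. With $\delta=\eta\Lambda^{-n}$ consider the initial value
\begin{equation}
g_0\bigl(z-\delta H_b(w)\bigr)+g_1(z,y).
\end{equation}
The variable $w$ is a parameter. By Proposition~\ref{prop:amp}(iii), the entropy solution equals $2b(\iota)$ on $[2n+5,\infty)\times Q\times\mathcal C_\iota$.

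For item~(ii) we distinguish two cases. If $\eps\ge2\|g_0'\|_\infty\delta$, then replacing $H_b$ by $0$ causes an error of at most $\eps/2$, and Proposition~\ref{prop:amp}(ii) applies. Otherwise $2^m\le1/\delta\le C/\eps$. In this case we use Lemma~\ref{lem:circuit}(ii) for $s$ and $\chi$ to approximate each of the $2^m$ summands of $H_b$ to accuracy $2^{-m}\eps/C$. The total size is again at most $(\Lambda/\eps)^C$.

It remains to rescale time by the factor $2n+5$ and to map $Q$ onto $[0,1]^{1+n}$. This multiplies the flux by $2(2n+5)/\eta\le\Lambda^C$ and does not increase the derivatives of the initial value.
\end{proof}

\subsection{Entropy solutions which evaluate quantified Boolean formulas}

In the next result we view a solution as a stack of layers that move at different velocities and drop down wherever they lose their support. This picture underlies Brenier's transport-collapse method \cite{Bre}. We arrange the layers so that each drop eliminates one quantifier. For $\beta\in\{0,1\}^n$ let $\mathcal K_\beta=10\beta+[-9,-1]^n$.

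\begin{proposition}\label{prop:qbf}
Let $n\in\N$ and $\mathsf Q_1,\dots,\mathsf Q_n\in\{\exists,\forall\}$. Then there exist a translate $Q$ of $[0,1]^n$ and a $2n^2$-Lipschitz function $P\colon\R^n\to[0,n]$, computed by a ReLU circuit of size $Cn^2$, with the following property. Let $\varphi\colon\{0,1\}^n\to\{0,1\}$, and let $B\in C(\R^n,[0,1])$ vanish outside $[-\frac{19}2,\frac{19}2]^n$ and equal $\varphi(\beta)$ on $\mathcal K_\beta$ for every $\beta$. Then the entropy solution of
\begin{equation}\label{eq:relu}
\textstyle\partial_tu+\sum_{j=1}^n\partial_{x_j}(u-j)^+=0,\qquad u(0)=P+B,
\end{equation}
equals the truth value of $\mathsf Q_1\beta_1\cdots\mathsf Q_n\beta_n\,\varphi(\beta)$ on $[50n,\infty)\times Q$.
\end{proposition}

\begin{proof}
Let $\rho(s)=\min\{1,(1-s)^+\}$. For $0\le k\le n$ let
\[
\bv_k=e_1+\dots+e_k,\qquad t_k=50(n-k),\qquad L_k=t_k+10,\qquad R_k=10-\tfrac k{2n},
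\]
and let $|\xi|_k=\max_{j\le k}|\xi_j|$, with $\bv_0=0$ and $|\xi|_0=0$. For $1\le k\le n$ put
\[
P_{k-1}(\xi)=\rho\bigl(\max\{\xi_k-L_k,\ 2n(|\xi|_{k-1}-R_k)\}\bigr),
\]
and let $P=P_0+\dots+P_{n-1}$. The function $P_{k-1}$ vanishes where $|\xi|_{k-1}\ge R_{k-1}$. Moreover,
\begin{equation}\label{eq:support}
P_{k-1}(x-t\bv_{k-1})=1\qquad\text{if }|x-t\bv_k|_k\le R_k\text{ and }t\le t_k.
\end{equation}

\emph{Step 1: Construction.} We define $u=A_0+\dots+A_n$, with layers $A_j(t,x)\in[0,1]$, on the intervals $[t_k,t_{k-1}]$ for $k=n,\dots,1$. We maintain the following description at time $t=t_k$:
\[
A_j=0\ \ (j>k),\qquad A_k=B_k(x-t\bv_k),\qquad A_j=P_j(x-t\bv_j)\ \ (j<k),
\]
where $B_k$ has values in $[0,1]$ and vanishes where $|\xi|_k>R_k$. Initially this holds with $B_n=B$.

For $t\in[t_k,t_{k-1}]$ we keep these formulas for $j\notin\{k,k-1\}$. In the coordinates $\xi=x-t\bv_{k-1}$ we set
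\begin{gather*}
D(t,\xi)=\int_0^\infty B_k(\xi+(s-t)e_k)\dd s-\int_{-\infty}^{\xi_k-L_k}(1-\rho(s))\dd s,\\
A_k=\mathbf 1_{\{D>0\}}B_k(\xi-te_k),\qquad A_{k-1}=\max\{P_{k-1}(\xi),\mathbf 1_{\{D>0\}}\}.
\end{gather*}
On $\{\xi_k\le L_k\}$ these two layers equal $B_k(\xi-te_k)$ and $P_{k-1}(\xi)$ almost everywhere. On $\{\xi_k>L_k\}$ the function $D$ is strictly decreasing in $\xi_k$, and it is negative at time $t_k$. Hence the layers are continuous in time with values in $L^1_{\rm loc}$, and they have the prescribed values at $t_k$.

At time $t_{k-1}$ the function $B_k(\xi-te_k)$ is supported in $\{\xi_k\ge L_k+30\}$, where $D\le20-\frac{59}2<0$. Thus $A_k=0$ at that time. We let $B_{k-1}(\xi)$ be the value of $A_{k-1}$ at time $t_{k-1}$. It has the required support, and for $\xi_k-L_k\in[1,30]$ it holds that
\begin{equation}\label{eq:threshold}
B_{k-1}(\xi)=\begin{cases}1&\text{if }\int_\R B_k(\xi+se_k)\dd s>\xi_k-L_k-\frac12,\\0&\text{otherwise.}\end{cases}
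\end{equation}
For $t\ge t_0=50n$ we set $u=B_0$. This is a stationary entropy solution, since the flux vanishes on $[0,1]$.

\emph{Step 2: The entropy inequalities.} Let $t\in(t_k,t_{k-1})$ and $\cD_j=\partial_t+\bv_j\cdot\nabla_x$. By construction and by \eqref{eq:support}, $A_j>0$ implies $A_{j-1}=1$. Hence the flux in \eqref{eq:relu} equals $\sum_jA_j\bv_j$. For $v\in\R$ and $\theta_j=\min\{1,(v-j)^+\}$, the left side of \eqref{eq:entropy} is therefore $\sum_j\cD_j|A_j-\theta_j|$. Only the indices $j=k$ and $j=k-1$ contribute to this sum.

In the coordinates $(t,\xi)$ we have $\cD_{k-1}=\partial_t$ and $\cD_k=\partial_t+\partial_{\xi_k}$. On $\{D>0\}$ we have $P_{k-1}=\rho(\xi_k-L_k)$. The chain rule for Lipschitz functions of $(t,\xi_k)$ thus gives
\[
\partial_tD^+=A_k\qquad\text{and}\qquad\partial_{\xi_k}D^+=-A_k-A_{k-1}+P_{k-1}.
\]
Comparing the mixed derivatives, we obtain $\cD_kA_k+\cD_{k-1}A_{k-1}=0$. Since $\theta_{k-1}=1$ for $v\ge k$ and $\theta_k=0$ for $v\le k$, it follows that
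\[
\sum_j\cD_j|A_j-\theta_j|=\begin{cases}2\,\cD_k(A_k-\theta_k)^+&\text{if }v\ge k,\\2\,\cD_{k-1}(\theta_{k-1}-A_{k-1})^+&\text{if }v\le k.\end{cases}
\]
Furthermore, $\cD_kD\le0\le\cD_{k-1}D$. So $A_k$ is nonincreasing along $\cD_k$, and $A_{k-1}$ is nondecreasing along $\cD_{k-1}$. Both expressions above are therefore nonpositive, and $u$ is the entropy solution.

\emph{Step 3: Evaluation.} Let $O_j=L_j+[5,6]$ if $\mathsf Q_j=\exists$, let $O_j=L_j+[13,14]$ if $\mathsf Q_j=\forall$, and let $Q=\prod_jO_j$. We claim that $B_k(\xi)$ is the truth value of $\mathsf Q_{k+1}\beta_{k+1}\cdots\mathsf Q_n\beta_n\,\varphi(\beta)$ whenever $\xi_j\in10\beta_j+[-9,-1]$ for $j\le k$ and $\xi_j\in O_j$ for $j>k$.

For $k=n$ this is the assumption on $B$. Suppose that the claim holds for $k$, and let $i\in\{0,1,2\}$ be the number of choices of $\beta_k$ that give the value $1$. The set $[-10,10]\setminus([-9,-1]\cup[1,9])$ has length $4$, so the integral in \eqref{eq:threshold} lies in $[8i,8i+4]$. For $\xi_k\in O_k$ the threshold in \eqref{eq:threshold} lies in $(4,8)$ if $\mathsf Q_k=\exists$ and in $(12,16)$ if $\mathsf Q_k=\forall$. This proves the claim for $k-1$. The case $k=0$ is the assertion.
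\end{proof}

\section{ANN approximations for solutions of scalar conservation laws}\label{sec:main}

We now combine the preceding results. Subsection~\ref{sub:rank} treats general fluxes, Subsection~\ref{sub:fixed} proves Theorem~\ref{thm:intro}, and Subsection~\ref{sub:exact} treats exactly representable data. For a function $u$ on $[0,T]\times\R^d$ and $\bU\in\bN_{d+1}$ we write
\[
\textstyle e(u,\bU)=\bigl[\int_{[0,T]\times[0,1]^d}|u(y)-(\cR(\bU))(y)|^p\dd y\bigr]^{1/p}.
\]

\subsection{ANN approximations for fluxes of prescribed rank}\label{sub:rank}

\begin{definition}[Admissible data]
Let $r\le d$ be natural numbers and let $\kappa\ge1$. We denote by $\mathcal A_{d,r,\kappa}$ the set of all pairs $(F,g)$ of $\kappa d^\kappa$-Lipschitz functions $F\colon\R\to\R^d$ and $g\colon\R^d\to[-\kappa d^\kappa,\kappa d^\kappa]$ such that $F$ has rank at most $r$ and such that for every $\eps\in(0,1]$ there exists $\bG\in\bN_d$ with
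\[
\cP(\bG)\le\kappa d^\kappa\eps^{-\kappa}\qquad\text{and}\qquad|g(x)-(\cR(\bG))(x)|\le\eps\kappa d^\kappa(1+|x|)^\kappa\quad\text{for all }x\in\R^d.
\]
\end{definition}

\begin{theorem}\label{thm:main}
The following two statements hold.
\begin{enumerate}
\item For all $r\in\N$, $\kappa\ge1$ there exists $c\in(0,\infty)$ such that for all $d\ge r$, $\eps\in(0,1]$, and $(F,g)\in\mathcal A_{d,r,\kappa}$ with entropy solution $u$ there exists $\bU\in\bN_{d+1}$ with
\begin{equation}
e(u,\bU)\le\eps\qquad\text{and}\qquad\cP(\bU)\le cd^c\eps^{-c}.
\end{equation}
\item There exist $\kappa\ge1$, $c>0$ such that for all $d\ge3$, $r\in\{2,\dots,d\}$ there is a pair $(F,g)\in\mathcal A_{d,r,\kappa}$ of smooth functions whose entropy solution $u$ has the following property: every $\bU\in\bN_{d+1}$ with $e(u,\bU)\le(T/64)^{1/p}$ satisfies
\begin{equation}
\cP(\bU)\ge c\min\{d^r,2^d\}^c.
\end{equation}
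\end{enumerate}
\end{theorem}

\begin{proof}
For item~(i) we emulate the Lax--Friedrichs scheme by an ANN, as De Ryck \& Mishra \cite{DRM} do. Let $K=\kappa d^\kappa$. After subtracting $F(0)$ we can write $F=\sum_{j=1}^rf_je_j$, where $e_1,\dots,e_r$ now denotes an orthonormal basis of a subspace $\mathcal V\subseteq\R^d$. The equation decouples on the slices $x^\perp+\mathcal V$, $x^\perp\in\mathcal V^\perp$, and we apply the operator $\cL$ from \eqref{eq:LF} on each slice.

Let $N\in\N$, $\theta\in(0,1]$, and $R=\sqrt d+rKT$. Let $\hat g$ be a circuit with values in $[-K,K]$ which approximates $g$ to accuracy $\theta$ on $B_{2R+1}(0)$. Let $\hat f_j$ be a $K$-Lipschitz piecewise linear interpolant of $f_j$ with error at most $\theta$ on $[-K,K]$. These circuits can be chosen of size polynomial in $d$ and $1/\theta$. Let $\hat\cL$ be the scheme with the fluxes $\hat f_j$, and put $\hat w_n=\hat\cL^n\hat g$.

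Fix a slice that meets $[0,1]^d$. For $t\le T$ and $n\le N$, the values of $u(t)$ and $\hat w_n$ on its intersection with $[0,1]^d$ depend only on the data within distance $R$ of $x^\perp$. On this slice we may therefore multiply $g$ and $\hat g$ by a $1$-Lipschitz cutoff supported within distance $R+1$ of $x^\perp$. Then $\TV(g)\le C_rK(R+1)^r$, and all iterates are supported within distance $2R+1$. Moreover, $|\hat\cL w-\cL w|\le\theta$ whenever $|w|\le K$. By Lemma~\ref{lem:LF}, the $L^1$-distance between $\hat w_n$ and $u(t)$ on the slice is, for $t\in[n\tau,(n+1)\tau]$, at most
\begin{equation}\label{eq:slice}
C_r(2R+1)^r\bigl(K^2TN^{-1/2}+(N+1)\theta\bigr).
\end{equation}
Every slice that meets $[0,1]^d$ contains an $r$-dimensional ball of radius $1/d$ inside the cube $[-\frac1d,1+\frac1d]^d$, which has volume at most $e^2$. Hence the projection of $[0,1]^d$ onto $\mathcal V^\perp$ has volume at most $C_rd^r$. The $L^1([0,1]^d)$-error is thus at most $C_rd^r$ times \eqref{eq:slice}.

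The numbers $\hat w_n(x)$, $n<N$, are computed from at most $(2N+1)^r$ values of $\hat g$ by at most $N(2N+1)^r$ updates. As $M\to\infty$, the circuit
\[
\textstyle(t,x)\mapsto-K+\sum_{n=0}^{N-1}\min\bigl\{\hat w_n(x)+K,\ M(t-n\tau)^+,\ M((n+1)\tau-t)^+\bigr\}
\]
converges boundedly to $\hat w_n(x)$ for $t\in(n\tau,(n+1)\tau)$. Since all functions are bounded by $K$, a polynomially small $L^1$-error gives an $L^p$-error of at most any prescribed multiple of $\eps$. We choose $N$ and then $1/\theta$ polynomially large in $d$ and $1/\eps$, take $M$ large, and apply Lemma~\ref{lem:circuit}(i). This proves item~(i).

For item~(ii) let
\[
n=\min\{r-1,\lfloor d/3\rfloor\},\qquad\Lambda=d,\qquad m=\min\{\lfloor n\log_2d\rfloor,\lfloor d/3\rfloor\}.
\]
Then $1+n+m\le d$ and $2^m\le\Lambda^n$, so Corollary~\ref{cor:pattern} applies. We multiply its flux by $2/T$ and add unused variables with zero flux to reach dimension $d$. By Lemma~\ref{lem:circuit}(i), the resulting pairs belong to $\mathcal A_{d,r,\kappa}$ for some $\kappa$ that depends only on $T$. Lemma~\ref{lem:count} with $E=[T/2,T]\times[0,1]^{d-m}$ provides a map $b$ for which at least $c2^{cm}$ parameters are needed. Since $2^m\ge\frac12\min\{d^{r/2},2^{d/3}\}$, item~(ii) follows.
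\end{proof}

\begin{corollary}\label{cor:iff}
Let $r_d\in\{1,\dots,d\}$, $d\in\N$. Then the following are equivalent.
\begin{enumerate}
\item For every $\kappa\ge1$ there exists $c\in(0,\infty)$ such that for all $d\in\N$, $\eps\in(0,1]$, and $(F,g)\in\mathcal A_{d,r_d,\kappa}$ with entropy solution $u$ there exists $\bU\in\bN_{d+1}$ with $e(u,\bU)\le\eps$ and $\cP(\bU)\le cd^c\eps^{-c}$.
\item It holds that $\sup_{d\in\N}r_d<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $r_d$ takes only finitely many values, apply Theorem~\ref{thm:main}(i) to each of them. Otherwise the lower bound in Theorem~\ref{thm:main}(ii) exceeds every polynomial in $d$ along a subsequence.
\end{proof}

\subsection{Lower bounds for one flux with dimension-free derivative bounds}\label{sub:fixed}

To remove the polynomial growth of the flux, we replace each active variable by a smoothed maximum of many variables. On the unit cube such a maximum is sharply concentrated, so very small velocities suffice.

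\begin{proof}[Proof of Theorem~\ref{thm:intro}]
For $n\ge2$ apply Corollary~\ref{cor:pattern} with $m=\Lambda=n$. Denote the flux by $(F^n_0,\dots,F^n_n)$ and the initial values and solutions by $g^n_b$ and $u^n_b$. With $C_k$ as in that corollary, put
\[
\lambda=\lceil32\,T^{-2}n^{2C_k+4}\rceil\qquad\text{and}\qquad N=4n\lambda.
\]
Partition $\N$ into consecutive blocks, one for each $n\ge2$. The block for $n$ consists of groups $S_0,\dots,S_n$ of $N$ indices each and of $n$ further indices, whose variables we call $w$. Let $F_i=2F_j^n/(T\lambda)$ for $i\in S_j$, and let $F_i=0$ for the further indices. The contribution of this block to each sum in item~(i) is at most
\[
\frac{4(n+1)N\,n^{2C_k}}{T^2\lambda^2}\le\frac{32\,n^{2C_k+2}}{T^2\lambda}\le\frac1{n^2}.
\]
Summing over $n\ge2$ proves item~(i).

Let $d\in\N$. If $\{1,\dots,d\}$ contains no complete block, put $g_d=0$; these finitely many $d$ are covered by decreasing $c$. Otherwise consider the last block contained in $\{1,\dots,d\}$. Its index satisfies $c'd^{c'}\le n\le d$ for some $c'>0$ that depends only on $k$ and $T$. With $M_j(x)=\max_{i\in S_j}x_i$ define
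\begin{align*}
\Xi_j(x)&=\frac12+\frac1{2\ln N}\ln\sum_{i\in S_j}N^{2\lambda(x_i-1)}\\
&=\frac12+\lambda(M_j(x)-1)+\frac1{2\ln N}\ln\sum_{i\in S_j}N^{2\lambda(x_i-M_j(x))}.
\end{align*}
The first expression shows that $\Xi_j$ is smooth with $|\nabla\Xi_j|\le\lambda$. In the second expression all exponents are nonpositive and the sum lies in $[1,N]$. By Lemma~\ref{lem:circuit}(ii), circuits of size polynomial in $d$ and $1/\eps$ therefore approximate $\Xi_j$ uniformly to accuracy $\eps$. Hence each function $x\mapsto g_b^n(\Xi(x),w)$ satisfies item~(ii), with $\kappa$ independent of $d$ and $b$.

Let $\mathbf 1_{S_j}\in\R^d$ be the indicator vector of $S_j$. For all $s\in\R^{1+n}$ we have
\[
\textstyle\Xi\bigl(x+\sum_js_j\mathbf 1_{S_j}\bigr)=\Xi(x)+\lambda s,
\]
and the flux in the variables of our block is $\frac2{T\lambda}\sum_jF^n_j\mathbf 1_{S_j}$. Proposition~\ref{prop:facts}(ii) thus shows that the entropy solution of \eqref{eq:intro} with initial value $g_b^n(\Xi(x),w)$ is $u_b^n(2t/T,\Xi(x),w)$.

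If $M_j(x)\in[1-\frac1{2\lambda},1]$, then $\Xi_j(x)\in[0,1]$. The points of the unit cube at which this condition fails for some $j$ have measure at most $(n+1)(1-\frac1{2\lambda})^N\le(n+1)e^{-2n}\le\frac12$. So the conditions $t\in[T/2,T]$ and $\Xi(x)\in[0,1]^{1+n}$ define a set $E$ of measure at least $T/4$ in the variables other than $w$. By Corollary~\ref{cor:pattern}(iii) and Lemma~\ref{lem:count}, some $b$ requires at least $c2^{cn}$ parameters. We let $g_d$ be the corresponding initial value. Since $n\ge c'd^{c'}$, item~(iii) follows.
\end{proof}

\subsection{Lower bounds for exactly representable data}\label{sub:exact}

The preceding lower bounds use initial values with a component of exponentially small amplitude. The last theorem shows that the problem remains hard when there is no such component.

\begin{theorem}\label{thm:exact}
For $\kappa\ge1$ let $\mathcal B_{d,\kappa}$ be the set of all pairs $(F,g)$ such that
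\begin{equation}\label{eq:reluflux}
F(v)=\tfrac{100n}T\bigl((v-1)^+,\dots,(v-n)^+,0,\dots,0\bigr)\in\R^d
\end{equation}
for some $n\le d$, and such that $g$ is computed by a ReLU circuit, with the size of this circuit, the supremum norm of $g$, and the Lipschitz constant of $g$ all at most $\kappa d^\kappa$. Then there exists $\kappa\ge1$ for which the following two statements hold.
\begin{enumerate}
\item Suppose that a randomized algorithm knows $F$, makes at most $M$ adaptive point evaluations of $g$, and for every $(F,g)\in\mathcal B_{d,\kappa}$ computes $\int_{[0,1]^d}u(T,x)\dd x$ with error less than $\frac12$ with probability at least $\frac23$. Then $M\ge2^d/3$.
\item Suppose that there exists $c$ such that for all $d\in\N$, $\eps\in(0,1]$, and $(F,g)\in\mathcal B_{d,\kappa}$ there is $\bU\in\bN_{d+1}$ with $e(u,\bU)\le\eps$, with $\cP(\bU)\le cd^c\eps^{-c}$, and with all parameters bounded in absolute value by $\exp(cd^c\eps^{-c})$. Then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
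\end{enumerate}
Here $u$ denotes the entropy solution for $(F,g)$.
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:qbf}, translated so that $Q=[0,1]^n$. For the flux \eqref{eq:reluflux} its conclusion holds for $t\ge T/2$.

For item~(i) take $n=d$ and only existential quantifiers. Compare the choice $B=0$ with the $2^d$ choices
\[
B_\beta(x)=\bigl(1-4\operatorname{dist}_\infty(x,\mathcal K_\beta)\bigr)^+,\qquad\beta\in\{0,1\}^d,
\]
whose supports are disjoint. The integral in question is $0$ for $B=0$ and $1$ for every $B_\beta$. For some $\beta$, the run of the algorithm on $B=0$ queries the support of $B_\beta$ with probability at most $M2^{-d}$. Outside this event the runs on $B=0$ and on $B_\beta$ coincide. Hence $M2^{-d}\ge\frac23-\frac13$.

For item~(ii) we use two known results.
\begin{itemize}
\item By Trevisan \& Vadhan \cite{TV} there is a $\mathsf{PSPACE}$-complete language $\mathsf L$ which is self-correctable. This means that there are a constant $c_0$ and a probabilistic polynomial-time algorithm which decides $\mathsf L$ with bounded error on every input of length $m$, given any oracle that disagrees with $\mathsf L$ on at most a fraction $m^{-c_0}$ of $\{0,1\}^m$.
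\item By Stockmeyer \& Meyer \cite{SM} there are, for each $m$, a polynomially bounded $n$, quantifiers $\mathsf Q_j$, and a Boolean circuit $\varphi$ of polynomial size such that $\iota\in\{0,1\}^m$ belongs to $\mathsf L$ if and only if $\mathsf Q_1\beta_1\cdots\mathsf Q_n\beta_n\,\varphi(\beta,\iota)$ is true.
\end{itemize}
Replace the gates $\wedge$, $\vee$, $\neg$ of $\varphi$ by $\min$, $\max$, $s\mapsto1-s$. This gives an extension of $\varphi$ to $[0,1]^{n+m}$ which is $1$-Lipschitz in the maximum norm. Insert the numbers $(x_j+1)/2$ and $2m(w_i-\frac12)+\frac12$, each truncated to $[0,1]$. Let $B(x,w)$ be the minimum of the result and $(19-2\max_j|x_j|)^+$.

With $d=n+m$ and a suitable fixed $\kappa$, the translated initial value $P+B$ and the flux \eqref{eq:reluflux} form a pair in $\mathcal B_{d,\kappa}$. By Proposition~\ref{prop:qbf}, its entropy solution equals $\mathbf 1_{\mathsf L}(\iota)$ on $[T/2,T]\times[0,1]^n\times\mathcal C_\iota$. The union of these sets has measure at least $T/4$.

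Choose $\bU$ for $\eps=\min\{1,\frac14(Tm^{-c_0}/4)^{1/p}\}$. By Markov's inequality, $|u-\cR(\bU)|>\frac14$ holds on at most a fraction $m^{-c_0}$ of this union. By averaging there is a point $(t,x,w)$ such that
\[
\bigl|(\cR(\bU))\bigl(t,x,w+(\tfrac12+\tfrac1{4m})\iota\bigr)-\mathbf 1_{\mathsf L}(\iota)\bigr|\le\tfrac14
\]
for all but a fraction $m^{-c_0}$ of the inputs $\iota$.

The ANN $\bU$ has polynomial size, a Lipschitz continuous activation, and weights of at most exponential magnitude. Fixed-point arithmetic with polynomially many bits therefore evaluates it at these points to accuracy $\frac18$. This yields Boolean circuits of polynomial size that can serve as the oracle for the self-corrector. Repeating the self-corrector and fixing its random bits, as in Adleman \cite{Adl}, gives circuits of polynomial size for $\mathsf L$. Hence $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
\end{proof}

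\end{document}
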